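\documentclass[conference,10pt]{IEEEtran}
\usepackage{framed}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{times}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\VarD}{\mathrm{VarD}}
\newcommand{\Aave}{A^{\mathrm{ave}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fb}{\bar F}
\allowdisplaybreaks

\begin{document}

\title{The Exact Delay Cost of Near-Minimum Age\\ in Preemptive-Resume Single Server Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talak and Modiano showed that the variance of packet delay in a single server system diverges when the average age of information is driven to its minimum. We determine the exact cost, in both variance and mean. Updates follow a renewal process of rate $\lambda$, with positive gaps of finite second moment. The designer picks a service time distribution of mean $1/\mu<1/\lambda$ and a preemptive-resume policy that does not see the service times. Let $\rho=\lambda/\mu$ and $r=\rho/(1-\rho)$. If the average age must be within $\eps$ of its minimum, we prove that, as $\eps\to0$, the least delay variance is asymptotic to $(1+\frac43r+\frac12r^2)/(\lambda\mu^2\eps)$. The least mean delay, previously stated to diverge, converges to $\frac1\lambda\ln\frac1{1-\rho}$. The main step is an extremal result for Poisson arrivals: over all distributions with a given mean and all such policies, deterministic service in order of arrival minimizes the second moment of delay.
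\end{abstract}

\section{Introduction}
\label{sec:intro}
A status update system can be judged by how recent the destination's knowledge is, or by how long its packets take to get there. Age of information (AoI)~\cite{kaul} measures the former and packet delay the latter. A packet that has been overtaken by a newer one no longer affects the age, but its delay keeps growing. In this work, we compute how much delay has to be accepted in exchange for nearly minimal age.

Preemption is a well studied way of lowering age. Last come first serve with preemption (LCFSp) is age optimal for exponential service times~\cite{bedewy}. Size-based policies are compared in~\cite{liu}, and preemption rules for non-exponential service are developed in~\cite{li26,akar26}. When the service time distribution can also be chosen, increasingly heavy tails take the average age under LCFSp down to $A_{\min}$, the age of a system with instantaneous delivery~\cite{determinacy}.

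The work closest to ours is by Talak and Modiano~\cite{tm19}, who later extended it to several servers~\cite{tm21}. They minimize the mean and the variance of delay, over service time distributions and scheduling policies, under an age constraint. Their main theorem states that both minima tend to infinity as the constraint approaches $A_{\min}$; in~\cite{tm21} the statement on the mean is limited to Poisson generation. The theorem gives no rate of growth.

\begin{table}
\caption{Least delay with average age at most $A_{\min}+\eps$, as $\eps\downarrow0$. The last column assumes the preemptive-resume model of Section~\ref{sec:model}.}
\label{tbl:results}
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
Metric & Stated in~\cite{tm19} & Theorem~\ref{thm:main}\\
\hline
Variance & $\to\infty$ & $\sim\left(1+\frac43r+\frac12r^2\right)/(\lambda\mu^2\eps)$\\
\hline
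Mean & $\to\infty$ & $\to\frac1\lambda\ln\frac1{1-\rho}$\\
\hline
\end{tabular}
\end{center}
\end{table}

We replace both statements by the exact asymptotics in Table~\ref{tbl:results}. They hold at every load $\rho<1$ and for every renewal process with positive gaps of finite second moment, provided that interrupted service resumes where it stopped. The first row sharpens the earlier theorem. The second contradicts it under this reading of preemption. The proofs in~\cite{tm19,tm21} apply the Pollaczek--Khinchine delay formula to preemptive policies, for which it fails. For example, the M/G/1 LCFSp queue with resumption has mean delay $1/(\mu-\lambda)$ for every service time distribution~\cite{kleinrock}.

Most of our effort goes into the constant in the first row. It requires showing that, under Poisson arrivals, no service time distribution and no policy blind to service times gives a smaller second moment of delay than the M/D/1 first come first serve (FCFS) queue of the same rates. Kingman's theorem on the variance under FCFS~\cite{kingman} does not give this, since it excludes preemption. With preemption, variable service times can help, and the analogous claim for the mean is false. We are not aware of an earlier proof of the second moment result.

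Several ingredients come from earlier work. The logarithmic lower bound on mean delay under Poisson arrivals was proved by Yashkov for the foreground-background policy (see~\cite{nuyens}), and by Wierman, Harchol-Balter and Osogami for shortest remaining processing time (SRPT)~\cite{smart}. Our upper bounds use the classical multilevel feedback policy~\cite{kleinrock,nuyens}. Our second moment bound prices unfinished work in a fractional relaxation, in the manner of dual fitting for flow time~\cite{agk}. That near-minimum age forces $\E[\min(S,X)]\to0$, for a service time $S$ and an inter-generation time $X$, was observed in~\cite{tm19}.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:tradeoff} proves the main theorem. Section~\ref{sec:cases} gives consequences for three particular systems, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

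\section{System Model}
\label{sec:model}
We use the model of~\cite{tm19}, with its conventions made explicit. Packet $i\geq1$ is generated at time $t_i$, and $t_0=0$. The gaps $X_i=t_{i+1}-t_i$ are i.i.d. copies of $X$, with
\[
\PP[X>0]=1,\qquad \E[X]=1/\lambda,\qquad \E[X^2]<\infty .
\]
The service times $S_i>0$ are i.i.d. with distribution $F_S$ and mean $1/\mu$, and are independent of the gaps. We assume $\rho=\lambda/\mu<1$ and write
\begin{equation}\label{eq:K}
r=\frac{\rho}{1-\rho},\qquad K(\rho)=1+\frac43r+\frac12r^2 .
\end{equation}

The system starts empty. The server works on at most one packet at a time, and no packet is dropped. Service is \emph{preemptive-resume}: packet $i$ leaves once it has received a total of $S_i$ units of service.

A scheduling policy may idle and may depend on $F_S$. It is \emph{blind}: its decisions are functions of the generation times, the departures so far, and a random seed, where the generation times and the seed are jointly independent of the service times. Our lower bounds hold even if future generation times are known, whereas our upper bounds use causal policies. A \emph{design} is a distribution $F_S$ of mean $1/\mu$ together with a policy.

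\subsection{Delay and Age Metrics}
Let $D_i$ be the delay of packet $i$, and let $D_{[N]}$ be the delay of a packet drawn uniformly and independently from the first $N$. The mean delay and the delay variance are
\[
D=\limsup_{N\to\infty}\E[D_{[N]}],\qquad \VarD=\limsup_{N\to\infty}\Var(D_{[N]}).
\]
A variance is infinite if the second moment is.

The age is $A(t)=t-t_j$, where $j$ is the largest index delivered by time $t$, and $j=0$ if there is none. We set
\[
\Aave=\limsup_{u\to\infty}\frac1u\,\E\!\int_0^u\!A(t)\,dt,\qquad A_{\min}=\frac{\E[X^2]}{2\E[X]} .
\]
The infimum of $\Aave$ over designs is $A_{\min}$~\cite{tm19}. This also follows from the proofs below.

\subsection{Tradeoff Problems}
For $a>A_{\min}$, the two tradeoff curves are
\begin{align*}
T(a)&=\inf\{D:\ \Aave\leq a\},\\
V(a)&=\inf\{\VarD:\ \Aave\leq a\},
\end{align*}
with infima taken over all designs. Both are nonincreasing in $a$. We write $\E[Y;B]$ for $\E[Y\mathbb{I}_B]$, and $\|Y\|_k$ for $\E[|Y|^k]^{1/k}$.

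\section{Exact Age-Delay Tradeoff}
\label{sec:tradeoff}
We begin with what the age constraint forces on a design. Let $\phi(s)=\E[\min(s,X)]$. This function is concave and nondecreasing, with $\phi(0)=0$ and $\phi(s)\to1/\lambda$ as $s\to\infty$.

\begin{framed}
\begin{lemma}\label{lem:age}
If $\Aave\leq A_{\min}+\eps$ with $0<\eps\leq1$, then for every $L>0$,
\begin{equation}\label{eq:rare}
\PP[S>L]\leq\frac{\eps}{\phi(L)},\quad \E[S;S\leq L]\leq\frac{L\eps}{\phi(L)} .
\end{equation}
Moreover, with $\xi=\eps^{1/3}$,
\begin{equation}\label{eq:fast}
\limsup_{N}\PP[D_{[N]}>1]\leq2\PP[X<\xi]+2\xi/\lambda .
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
On $[t_i,t_{i+1})$ the age is at least $t-t_i$. It is at least $t-t_i+X_{i-1}$ while packet $i$ is undelivered. The area over this interval is therefore at least $X_i^2/2+Y_i$, where $Y_i=X_{i-1}\min(D_i,X_i)$. By the strong law and Fatou's lemma, the terms $X_i^2/2$ contribute at least $A_{\min}$ to the average. Hence
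\begin{equation}\label{eq:excess}
\limsup_{u\to\infty}\frac1u\,\E\sum_{i\geq1:\,t_{i+1}\leq u}Y_i\leq\eps .
\end{equation}
Since $D_i\geq S_i$, the same two tools give $\E[\phi(S)]\leq\eps$. This yields~\eqref{eq:rare}, because $\phi(s)\geq\phi(L)\min(s/L,1)$.

Next take $u=2N/\lambda$ in~\eqref{eq:excess}. The event $B_N=\{t_{N+1}\leq u\}$ has probability tending to one, and
\[
\limsup_N\frac1N\sum_{i\leq N}\E[Y_i;B_N]\leq2\eps/\lambda .
\]
If $D_i>1$ and $X_{i-1},X_i\geq\xi$, then $Y_i\geq\xi^2$. Markov's inequality now gives~\eqref{eq:fast}.
\end{IEEEproof}

By~\eqref{eq:rare}, almost all of the work is carried by rare long packets. On their own time scale these packets arrive nearly as a Poisson process, but their service time distribution is still arbitrary. We therefore need sharp bounds for Poisson arrivals that hold for every design. The next theorem is the central one.

\begin{framed}
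\begin{theorem}\label{thm:poisson}
Let generation be Poisson, and let $\mathcal G$ be the $\sigma$-field of the generation times and the seed. For every service time distribution of mean $1/\mu<1/\lambda$ and every blind preemptive-resume policy,
\[
\liminf_{N\to\infty}\frac1N\sum_{i=1}^N\E[D_i^2\mid\mathcal G]\geq\frac{K(\rho)}{\mu^2}\quad\text{a.s.}
\]
The right side is the stationary second moment of delay in the M/D/1 FCFS queue.
\end{theorem}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:second}.
\end{IEEEproof}

The corresponding bound for the mean is essentially that of~\cite{smart}. Appendix~\ref{app:mean} derives it in the form we need.

\begin{framed}
\begin{lemma}\label{lem:mean}
Under Poisson generation, every design satisfies
\[
\liminf_{N\to\infty}\frac1N\sum_{i=1}^ND_i\geq\frac1\lambda\ln\frac1{1-\rho}\quad\text{a.s.}
\]
\end{lemma}
\end{framed}

We carry both bounds over to renewal generation by replaying the schedule of the long packets in a Poisson system.

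\begin{framed}
\begin{lemma}\label{lem:transfer}
For each $\gamma>1$ there is a constant $C$, depending only on $\gamma$, $\mu$ and the law of $X$, with the following property. Take any design and any $L>0$ with $p=\PP[S>L]>0$. Put $\hat\rho=\lambda\E[S;S>L]/\gamma$. Then
\begin{equation}\label{eq:tr1}
\gamma D+Cp\geq\frac1\lambda\ln\frac1{1-\hat\rho},
\end{equation}
\begin{equation}\label{eq:tr2}
\liminf_N\|D_{[N]}\|_2\geq\frac{\frac{\hat\rho}{\lambda}\sqrt{K(\hat\rho)/p}-\sqrt C}{\gamma+\sqrt{Cp}} .
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:transfer}.
\end{IEEEproof}

One family of designs matches both bounds. Fix an integer $n\geq1$ and a large $\ell$. The \emph{multilevel design} has service times $s_0=\ell^{-2}$ and $s_k=\ell^k$ for $1\leq k\leq n$, with
\[
p_k=\PP[S=s_k]=\frac{\beta_\ell}{n\mu\ell^k},\qquad 1\leq k\leq n .
\]
The remaining probability is at $s_0$, and $\beta_\ell\to1$ is chosen so that $\E[S]=1/\mu$. A packet is at level $k$ while its attained service lies in $[s_{k-1},s_k)$, where $s_{-1}=0$. The server always works on the oldest packet of the lowest nonempty level.

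\begin{framed}
\begin{lemma}\label{lem:design}
For fixed $n$ and $\ell\to\infty$, the multilevel design satisfies
\begin{align}
\Aave&\leq A_{\min}+\frac{1+o(1)}{n\lambda\mu\ell},\label{eq:up0}\\
D&\leq\frac1{n\mu}\sum_{k=1}^n\frac1{1-k\rho/n}+\frac{C'}n+o(1),\label{eq:up1}
\end{align}
where $C'$ depends only on $\lambda$ and $\mu$. For $n=1$,
\begin{equation}\label{eq:up2}
\VarD\leq(1+o(1))K(\rho)\ell/\mu .
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{app:design}.
\end{IEEEproof}

We can now prove the main result.

\begin{framed}
\begin{theorem}\label{thm:main}
Consider renewal generation with $X>0$ and $\E[X^2]<\infty$, load $\rho<1$, and blind preemptive-resume scheduling. Then
\begin{align}
\lim_{\eps\downarrow0}\ \eps\,V(A_{\min}+\eps)&=\frac{K(\rho)}{\lambda\mu^2},\label{eq:mainV}\\
\lim_{\eps\downarrow0}\ T(A_{\min}+\eps)&=\frac1\lambda\ln\frac1{1-\rho}.\label{eq:mainT}
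\end{align}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Fix $\gamma>1$ and $L>0$, and consider designs with $\Aave\leq A_{\min}+\eps$. By~\eqref{eq:rare}, we have $0<p\leq\eps/\phi(L)$ for small $\eps$. Also $\hat\rho\to\rho/\gamma$ as $\eps\downarrow0$, uniformly over these designs.

\textbf{1. Delay variance:} Let $Y=(D_{[N]}-1)^+$. A $1$-Lipschitz map does not increase variance, and $\E[Y]^2\leq\PP[Y>0]\E[Y^2]$. Thus
\[
\Var(D_{[N]})\geq\Var(Y)\geq\PP[D_{[N]}\leq1]\,\|Y\|_2^2 .
\]
Since $\|Y\|_2\geq\|D_{[N]}\|_2-1$, the bounds~\eqref{eq:fast} and~\eqref{eq:tr2} give
\[
\liminf_{\eps\downarrow0}\eps V(A_{\min}+\eps)\geq\frac{\phi(L)\rho^2K(\rho/\gamma)}{\gamma^4\lambda^2}.
\]
As $L\to\infty$ and $\gamma\downarrow1$, the right side tends to $K(\rho)/(\lambda\mu^2)$.

For the upper bound, take $n=1$ and $\ell=\gamma/(\lambda\mu\eps)$. By~\eqref{eq:up0}, this design meets the age constraint for small $\eps$. By~\eqref{eq:up2}, $\eps\VarD\leq(\gamma+o(1))K(\rho)/(\lambda\mu^2)$. Let $\gamma\downarrow1$.

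\textbf{2. Mean delay:} The lower bound follows from~\eqref{eq:tr1} on letting $\eps\downarrow0$ and then $\gamma\downarrow1$. For the upper bound, fix any $a>A_{\min}$. For each $n$, the multilevel design has $\Aave\leq a$ once $\ell$ is large. Let $\ell\to\infty$ and then $n\to\infty$ in~\eqref{eq:up1}. This gives
\begin{equation}\label{eq:Tall}
T(a)\leq\frac1\mu\int_0^1\frac{dx}{1-\rho x}=\frac1\lambda\ln\frac1{1-\rho},
\end{equation}
which completes the proof.
\end{IEEEproof}

The different behavior of the two metrics has a short explanation.

\emph{An excess age of $\eps$ permits a fraction of about $\lambda\eps$ of the packets to be long. These packets hold nearly all the work, so their average service time is at least of order $1/\eps$. Preemption keeps them from delaying the others. Their rarity offsets their length in the first moment of delay, and leaves a factor of $1/\eps$ in the second.}

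\section{Special Cases}
\label{sec:cases}
We record what these results say about three systems considered in~\cite{tm19,tm21}.

\subsubsection{Poisson Generation}
Lemma~\ref{lem:mean} and Fatou's lemma bound $D$ from below for every design. Together with~\eqref{eq:Tall}, this determines the whole mean delay curve, which is flat.
\begin{framed}
\begin{theorem}
In the model of Section~\ref{sec:model} with Poisson generation, $T(a)=\frac1\lambda\ln\frac1{1-\rho}$ for every $a>A_{\min}$.
\end{theorem}
\end{framed}
For the rates $\lambda=0.5$ and $\mu=0.8$ used in the plot of~\cite{tm19}, we get $T(a)\approx1.96$ for all $a>2$, while $\eps V(2+\eps)$ tends to about $14.4$.

\subsubsection{Non-Preemptive Service}
The Pollaczek--Khinchine delay formula does apply to blind, non-idling, non-preemptive policies with Poisson arrivals. Such policies cannot approach $A_{\min}$, however. Nothing is delivered during a service, so the service of packet $i$ adds at least $S_i^2/2$ to the area under the age. Hence $\Aave\geq\lambda\E[S^2]/2$. On the other hand,
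\begin{equation}\label{eq:CS}
\E[S^2]\geq\E[S;S>L]^2/\PP[S>L],
\end{equation}
and by~\eqref{eq:rare} the right side would diverge if $\Aave\to A_{\min}$.

\subsubsection{Several Servers}
Suppose there are several servers of rate $\mu>\lambda$, as in~\cite{tm21}, and that a packet uses one server at a time. Keep our other assumptions. The upper bounds above still hold, since all servers but one can be left idle. Lemma~\ref{lem:age} also holds, since it uses only $D_i\geq S_i$. With~\eqref{eq:CS} in place of~\eqref{eq:tr2}, we get $\liminf_{\eps\downarrow0}\eps V(A_{\min}+\eps)\geq1/(\lambda\mu^2)$. Thus $T$ is bounded and $V(A_{\min}+\eps)$ is of exact order $1/\eps$.

\section{Conclusion}
\label{sec:conclusion}
For a single server with blind preemptive-resume scheduling, we found the exact asymptotics of both age-delay tradeoff curves at the minimum age. The mean delay has a finite limit. The variance grows as the reciprocal of the excess age, and a two-point service time distribution with two priority levels attains the best constant. Both constants depend on the generation process only through its rate.

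We have not determined the variance curve away from $A_{\min}$, or the constants for several servers. Systems in which preempted service restarts are outside our model.

\appendix

We use the following standard facts~\cite{asmussen}.

(F1) Let $M\geq0$ be the supremum of a random walk with i.i.d. steps $\xi$, where $\E[\xi]<0$. Then $\E[M^k]<\infty$ if $\E[(\xi^+)^{k+1}]<\infty$, and $\E[M]\leq\E[\xi^2]/(2|\E[\xi]|)$. Also, $M$ has the law of $(M+\xi)^+$ with $\xi$ independent of $M$. In a non-idling queue started empty, the work found by any packet is stochastically at most $M$, with $\xi=S-X$.

(F2) A non-idling M/G/1 queue with initial work $x$ first empties after a mean time $x/(1-\rho)$. Its stationary workload $W$ has $\PP[W=0]=1-\rho$ and
\[
\E[W]=\frac{\lambda\E[S^2]}{2(1-\rho)},\qquad \E[W^2]=2\E[W]^2+\frac{\lambda\E[S^3]}{3(1-\rho)} .
\]

\subsection{Second Moment of Delay under Poisson Generation}
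\label{app:second}
Here we prove Theorem~\ref{thm:poisson}. Scale time so that $\E[S]=1$ and $\lambda=\rho$. Let $v=\Var(S)$. We may assume $v<\infty$, since $D_i\geq S_i$.

We will attach a price $\Theta(t)$ to unfinished work. Lemma~\ref{lem:price} bounds the total price of the work from below, and Lemma~\ref{lem:packet} bounds from above how far one packet's share can exceed its cost.

Define a \emph{reference queue} that has the same generation times, unit service times, and FCFS order. Give it also an arrival at time $0$ and an independent Poisson stream on $(-\infty,0)$. We include this stream in $\mathcal G$, which changes no conditional expectation in the theorem. Seen from any $t_i$, the reference input is a Poisson process with one point added at the origin.

Let $U(t)$ be the reference workload. Let $W(t)$ be the workload of the actual system under a non-idling policy. Put
\[
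\kappa=\min\Big(1,\frac{1+r}2\Big),\qquad w=\frac{r^2}2+\frac r3 .
\]
If the reference queue is busy, let $\Theta(t)$ be the time since the packet it is serving was generated. If it is idle, let $\Theta(t)=\kappa$.

After a finite time, $(U,W,\Theta)$ coincides with a stationary ergodic version. We drop the time argument for the stationary variables. By (F2),
\[
\E[U]=r/2,\quad \E[U^2]=w,\quad \E[W]=r(1+v)/2 .
\]
In particular, the M/D/1 FCFS queue has second moment $\E[(U+1)^2]=K(\rho)$, as claimed. The FCFS order also gives, up to null sets,
\begin{equation}\label{eq:event}
\{U(t)>0,\ \Theta(t)>\theta\}=\{U(t-\theta)>\theta\},\quad\theta>0 .
\end{equation}

\begin{framed}
\begin{lemma}\label{lem:price}
In steady state,
\[
\frac2\rho\E[\Theta W]\geq w\Big(2+\frac1r\Big)+v\Big(w+\frac r6+\kappa\Big).
\]
\end{lemma}
\end{framed}
\begin{IEEEproof}
On the event~\eqref{eq:event}, $U(t)$ equals $U(t-\theta)-\theta$ plus the number of arrivals in $(t-\theta,t]$. Therefore
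\[
\E[\Theta U]=\int_0^\infty\!\E[U-(1-\rho)\theta;\,U>\theta]\,d\theta=\frac{1+\rho}2w .
\]
After multiplication by $2/\rho$, this is the first term of the bound.

Let $Z=W-U$, so that $\E[Z]=rv/2$. Let $\bar\theta=r/2+(1-\rho)\kappa$. Since $\frac2\rho\bar\theta\,\E[Z]=v(w+r/6+\kappa)$, it remains to show that $\E[\Theta Z]\geq\bar\theta\,\E[Z]$. Define
\[
h(t)=\int_t^{t+U(t)}\!\Theta(z)\,dz+\frac r2U(t)^2-\kappa U(t).
\]
This depends only on the packets in the reference queue at time $t$, and vanishes when $U=0$.

We claim that $h\geq0$. The integral is at least $U^2/2$. As $\kappa\leq(1+r)/2$, this settles the case $U\geq1$. If $0<U<1$, the packet in service is at least $1-U$ old, so the integral is at least $U-U^2/2$. Then $h/U\geq1-\kappa+(r-1)U/2$. This expression is linear in $U$, and is nonnegative at $U=0$ and at $U=1$.

Between arrivals, $h'=\kappa-\Theta-rU$. An arrival that finds work $U$ changes $h$ by $\Delta h=(1+r)(U+\frac12)-\kappa$. Hence
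\[
h'+\rho\Delta h=\bar\theta-\Theta .
\]
When $U>0$ we have $Z'=\ind{W=0}\geq0$, so $(hZ)'\geq h'Z$ between arrivals. At an arrival, $hZ$ jumps by $Z\Delta h+(h+\Delta h)(S-1)$, and the last term has mean zero.

The drift and the jumps of the stationary process $hZ$ balance in the mean~\cite{miyazawa}, and Poisson arrivals see the stationary law. Thus
\[
0\geq\E[Z(h'+\rho\Delta h)]=\E[Z(\bar\theta-\Theta)],
\]
as required.

To check that these products are integrable, pick $\eta>0$ with $\rho(1+\eta)<1$. Let $U_\eta$ be the workload with constant service time $1+\eta$. Then $W\leq U_\eta+M$, where $M$ is the supremum over $k\geq0$ of the sum of $S_j-1-\eta$ over the last $k$ arrivals. The variable $M$ is independent of the arrival times, and is integrable by (F1). The variables $U$, $U_\eta$, $\Theta$ and $h$ depend only on the arrival times and have moments of all orders.
\end{IEEEproof}

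For packet $i$ and $\sigma>0$, define
\begin{align*}
\Phi_i(a)&=\int_0^a\Theta(t_i+z)\,dz,\\
\Psi_i(\sigma)&=\sup_{a\geq0}\big(2\Phi_i(a)-a^2/\sigma\big).
\end{align*}
The mean $b(\sigma)=\E[\Psi_i(\sigma)]$ does not depend on $i$.

\begin{framed}
\begin{lemma}\label{lem:packet}
For every $\sigma>0$,
\begin{align*}
b(\sigma)\leq{}& w\sigma+(1+r)(\sigma-1)^+\\
&-r(\sigma-r-3)^+\ind{r\geq1}.
\end{align*}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Place the packet at time $0$. In this proof, $U^+(\cdot)$ is the reference workload with this packet and $U(\cdot)$ is the stationary workload without it. They agree before time $0$, and $U\leq U^+\leq U+1$ afterwards. Since $\Psi(\sigma)\leq2\int_0^\infty(\Theta(a)-a/\sigma)^+da$,
\[
b(\sigma)\leq2\int_0^\infty\!\!\int_0^{\sigma\theta}\PP[\Theta(a)>\theta]\,da\,d\theta .
\]

Let $a<\theta$. The queue is busy on $[0,1)$ and $\kappa\leq1$, so it cannot be idle at time $a$ with $\Theta(a)>\theta$. By~\eqref{eq:event}, the integrand then equals $\PP[U>\theta]$. This proves the lemma for $\sigma\leq1$. For $\sigma>1$ it gives
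\begin{equation}\label{eq:bexcess}
b(\sigma)\leq w\sigma+2\int_0^\infty\!\!\int_0^{(\sigma-1)\theta}e(\theta,u)\,du\,d\theta,
\end{equation}
where $e(\theta,u)=\PP[\Theta(\theta+u)>\theta]-\PP[U>\theta]$. We bound $e$ in two ways.

First, $e\leq\PP[U+1>\theta]-\PP[U>\theta]$. This is trivial for $\theta<1$, and follows from~\eqref{eq:event} for $\theta\geq1$. So the last term in~\eqref{eq:bexcess} is at most
\[
(\sigma-1)\E[(U+1)^2-U^2]=(1+r)(\sigma-1).
\]

Second, the queue is idle with probability at most $1-\rho$, so
\[
e\leq\PP[U^+(u)>\theta]-\PP[U(u)>\theta]+(1-\rho)\ind{\theta<1}.
\]
For $0<x<1$, the difference $U^+-U$ exceeds $1-x$ until the queue $U$ has idled for a total time $x$. By (F2), this takes a mean time $(\E[U]+x)/(1-\rho)$. Integrating over $x$ gives
\[
\int_0^\infty\E[U^+(u)-U(u)]\,du=(1+r)^2/2 .
\]
So the last term in~\eqref{eq:bexcess} is also at most $(1+r)^2+\frac{\sigma-1}{1+r}$. If $r\geq1$ and $\sigma\geq r+3$, this is at most
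\[
\sigma-1+r^2+2r=(1+r)(\sigma-1)-r(\sigma-r-3).
\]
The two bounds together prove the lemma.
\end{IEEEproof}

Let $\Fb(y)=\PP[S>y]$. For $y>0$ with $\Fb(y)>0$, let
\[
\alpha(y)=\E[S\mid S>y],\qquad \sigma(y)=1/\E[S^{-1}\mid S>y]
\]
be the conditional arithmetic and harmonic means. They are defined at least for $y<1$, and integrals over $y$ are restricted to $\Fb(y)>0$. The function $\alpha$ is nondecreasing, and $\alpha\geq\max(1,\sigma)$. Direct calculation gives $\int\Fb\,dy=1$, $\int\Fb\alpha\,dy=1+v$, and
\begin{equation}\label{eq:gap}
\Fb(y)(\alpha(y)-\sigma(y))=\E\big[(S-\sigma(y))^2/S;\,S>y\big].
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:poisson}]
Let $Q$ be the limit inferior in the theorem. Fix $c=1+d$ with $0\leq d\leq v$, to be chosen later.

\textbf{1. One packet:} Consider the run in which $S_i$ is replaced by $\infty$. Let $\tau_i(y)\in[0,\infty]$ be the time after $t_i$ at which packet $i$ has received $y$ units of service in that run. The function $\tau_i$ does not depend on $S_i$. Because the policy is blind, it also describes the true run for $y\leq S_i$. Hence $\tau_i(y)\leq D_i-S_i+y$ for these $y$, and integration gives
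\begin{equation}\label{eq:frac}
D_i^2\geq\frac{S_i^2}6+\int_0^{S_i}\Big(\frac{\tau_i(y)^2}{S_i}+\tau_i(y)\Big)dy .
\end{equation}
Let $R_i(t)$ be the remaining service of packet $i$, taken as $0$ before $t_i$. By Fubini's theorem,
\[
\int_0^{S_i}\!\tau_i\,dy=\int R_i\,dt,\qquad \int_0^{S_i}\!\Phi_i(\tau_i)\,dy=\int\Theta R_i\,dt .
\]
By the definition of $\Psi_i$, every $s>0$ satisfies
\begin{equation}\label{eq:young}
\tau_i(y)^2/s\geq\big(2\Phi_i(\tau_i(y))-\Psi_i(s/c)\big)/c .
\end{equation}
For $y>c$, apply~\eqref{eq:young} with $s=S_i$. For $y\leq c$, first average over $S_i$. This turns $\ind{S_i>y}\tau_i(y)^2/S_i$ into $\Fb(y)\tau_i(y)^2/\sigma(y)$. Then apply~\eqref{eq:young} with $s=\sigma(y)$. From~\eqref{eq:frac} we obtain
\begin{align*}
\E[D_i^2\mid\mathcal G]\geq{}&\frac{1+v}6-\frac{\Lambda_i}c\\
&+\E\Big[\int\Big(1+\frac{2\Theta}c\Big)R_i\,dt\ \Big|\ \mathcal G\Big],
\end{align*}
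where
\begin{align*}
\Lambda_i={}&\int_0^c\Fb(y)\Psi_i(\sigma(y)/c)\,dy\\
&+\int_c^\infty\!\!\int_{s>y}\Psi_i(s/c)\,dF_S(s)\,dy .
\end{align*}

\textbf{2. Averaging over packets:} The sequence $\Lambda_i$ is a shift-invariant function of the i.i.d. gaps, so it is stationary and ergodic. Under any policy, $\sum_{i\leq N}R_i\geq W$ on $[0,t_N]$. The ergodic theorem and the conditional Fatou lemma give, almost surely,
\begin{equation}\label{eq:Q}
Q\geq(1+v)\Big(\frac23+\frac r2\Big)+\frac2{c\rho}\E[\Theta W]-\frac{\E[\Lambda_1]}c .
\end{equation}
Put $g(y)=\min(\alpha(y),c)-1$ and $G=\int\Fb g\,dy$. Put also
\begin{align*}
J={}&w\int_0^1\Fb(y)(\alpha(y)-\sigma(y))\,dy\\
&+r\,\E\big[(S-c)(S-c(r+3))^+\big]\ind{r\geq1}.
\end{align*}
Both $G$ and $J$ are nonnegative.

We now apply Lemma~\ref{lem:packet} inside $\Lambda_1$. For $y\leq c$ we use $(\sigma-c)^+\leq(\alpha-c)^+$. For $y>c$ we use $\E[(S-c)^+;S>y]=\Fb(y)(\alpha(y)-c)^+$. Since $\int\Fb(\alpha-c)^+dy=v-G$, the result is
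\[
c\,\E[\Lambda_1]\leq w(1+v)+(1+r)(v-G)-J .
\]
Substitute this and Lemma~\ref{lem:price} into~\eqref{eq:Q}. With $K=K(\rho)=\frac23+\frac r2+w(1+\frac1r)$, we find
\begin{align*}
c^2(Q-K)\geq{}&v\Big[c^2\Big(\frac23+\frac r2\Big)+c\Big(\frac r6+\kappa\Big)-1-r\Big]\\
&-cd\Big(\frac r2+\frac13\Big)+wd(v-d)\\
&+(1+r)G+J .
\end{align*}
Let $\delta=(1+r)/3-\kappa$. Using $c^2\geq1+2d$ and $cd\leq d+vd$, we arrive at
\begin{align}
c^2(Q-K)\geq{}&-v\Big[\delta-d\Big(\frac{2r}3+1+\kappa\Big)\Big]\nonumber\\
&-d\Big(\frac r2+\frac13\Big)+wd(v-d)\nonumber\\
&+(1+r)G+J .\label{eq:master}
\end{align}
It remains to choose $d$ so that the right side is nonnegative.

\textbf{3. Low load or large variance:} If $r\leq2$, then $\delta\leq0$ and $d=0$ suffices. From now on $r>2$, so that $\kappa=1$ and $\delta=(r-2)/3$.

If $v\geq\frac12$, take $d=\frac14$ and drop $G$ and $J$. What remains in~\eqref{eq:master} is
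\[
v\Big(\frac w4-\frac{r-7}6\Big)-\frac w{16}-\frac r8-\frac1{12}.
\]
This increases in $v$, and at $v=\frac12$ it equals $(r^2-6r+16)/32>0$.

\textbf{4. High load and small variance:} Let $r>2$ and $v<\frac12$, and take $c=\min(\alpha(\frac12),1+v)$. Then $g\leq d$ everywhere, and $g=d$ for $y\geq\frac12$. Therefore
\begin{equation}\label{eq:G}
G=d-\int_0^{1/2}\!\Fb\,(d-g)\,dy\geq\frac d2+\int_0^{1/2}\!g\,dy .
\end{equation}

For $y\leq\frac12$ we have $g(y)=\min(\alpha(y)-1,v)$. Also $S^2\leq\alpha(y)S$ on $\{S\leq y\}$, which gives
\begin{align*}
1+v&\leq\alpha(y)+\E[(S-\alpha(y))^2;S>y]\\
&\leq\alpha(y)+\E[(S-\sigma(y))^2;S>y].
\end{align*}
It follows that
\begin{equation}\label{eq:vbound}
v\leq g(y)+\E[(S-\sigma(y))^2;S>y],\qquad y\leq\tfrac12 .
\end{equation}

The square bracket in~\eqref{eq:master} is at most $\delta(1-2d)\leq\delta/c^2$. Average~\eqref{eq:vbound} over $y\in(0,\frac12)$, and use~\eqref{eq:G} and $2\delta\leq1+r$. We get
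\[
c^2(Q-K)\geq J-\frac{2\delta}{c^2}\int_0^{1/2}\!\E[(S-\sigma(y))^2;S>y]\,dy .
\]
By~\eqref{eq:gap}, the right side is at least $\E[\chi(S)]$, where
\begin{align*}
\chi(s)={}&\Big(\frac ws-\frac{2\delta}{c^2}\Big)\int_0^{1/2}(s-\sigma(y))^2\ind{s>y}\,dy\\
&+\frac ws\int_{1/2}^{3/4}(s-\sigma(y))^2\ind{s>y}\,dy\\
&+r(s-c)(s-c(r+3))^+ .
\end{align*}

\textbf{5. The function $\chi$ is nonnegative:} This is clear if $w/s\geq2\delta/c^2$, so assume the opposite. Since $w-10\delta=\frac12(r-3)^2+\frac{13}6>0$, we then have $z:=s/c>5$.

For $y<1$ we have $\alpha(y)\leq1+v/(1-y)$. This is trivial if $\Fb(y)=1$. Otherwise, the conditional mean of $S$ given $\ind{S>y}$ has variance $(\alpha(y)-1)(1-\E[S\mid S\leq y])$. That variance lies between $(\alpha(y)-1)(1-y)$ and $v$.

Consequently $\sigma(y)\leq3$ for $y\leq\frac34$, and
\[
\int_{1/2}^{3/4}\sigma(y)\,dy\leq\frac14+\frac{\ln2}2<\frac58 .
\]
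Use $(s-\sigma)^2\leq s^2$ in the first term of $\chi$, and $(s-\sigma)^2\geq s^2-2s\sigma$ in the second. Since $c\geq1$, this gives $\chi(s)\geq\psi(z)$, where
\[
\psi(z)=\frac w4(3z-5)-\delta z^2+r(z-1)(z-r-3)^+ .
\]
On $[5,r+3]$ the function $\psi$ is concave, and
\begin{align*}
\psi(5)&=\tfrac52(w-10\delta)>0,\\
\psi(r+3)&=\tfrac1{24}\big((r-8)^2(r+2)+16\big)>0 .
\end{align*}
For $z\geq r+3$,
\[
\frac{\psi(z)}z=\frac{3w}4-\frac{5w}{4z}-\delta z+r\Big(1-\frac1z\Big)(z-r-3).
\]
This is increasing in $z$, because $r(1-1/z)\geq4r/5>\delta$. So $\psi>0$ on $[5,\infty)$. Hence $\chi\geq0$, and $Q\geq K$ in every case.
\end{IEEEproof}

\subsection{Mean Delay under Poisson Generation}
\label{app:mean}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:mean}]
A schedule remains feasible when service times are reduced. We may truncate $S$ and multiply it by an independent uniform variable on $[1-\eta,1]$, with an arbitrarily small change in load. It therefore suffices to treat bounded $S$ with a density.

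SRPT minimizes the total delay of any finite set of packets~\cite{schrage}. Apply this to the non-idling busy periods that lie entirely among the first $N$ packets. By the strong law over busy periods, the limit inferior is at least the stationary mean delay $D^*$ under SRPT.

Let $q(x)=1/(1-\lambda\E[S;S\leq x])$. The formula of Schrage and Miller~\cite{schragemiller} is
\[
D^*=\frac\lambda2\int\E[\min(S,x)^2]\,q^2\,dF_S+\int\Fb q\,dx .
\]
Since $dq=\lambda xq^2dF_S$, integration by parts gives
\[
\frac1\lambda\ln\frac1{1-\rho}=\int xq\,dF_S=\int\Fb q\,dx+\lambda\int x^2\Fb q^2\,dF_S .
\]
Subtracting the second identity from the first leaves
\begin{align*}
&\frac\lambda2\int\big(\E[S^2;S\leq x]-x^2\Fb(x)\big)q^2\,dF_S\\
&\qquad=\frac\lambda2\E\big[S_1^2\big(q(S_2)^2-q(S_1)^2\big);\,S_1<S_2\big].
\end{align*}
This is nonnegative because $q$ is nondecreasing.
\end{IEEEproof}

\subsection{From Poisson to Renewal Generation}
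\label{app:transfer}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:transfer}]
Call packet $i$ \emph{long} if $S_i>L$. Let $\hat t_1<\hat t_2<\cdots$ be an independent Poisson process of rate $\lambda$. Build a second system containing only the long packets, in which packet $i$ arrives at $\hat t_i$ and needs service $S_i/\gamma$. It has Poisson arrivals of rate $\lambda p$ and load $\hat\rho$.

Its seed consists of all the $t_i$ and $\hat t_i$, the original seed, the set of long indices, and the service times of the other packets. The service times of the long packets, taken in order, are i.i.d. and independent of this seed.

\textbf{1. The replay:} Define the time change
\[
f(u)=\max_{j\geq1:\,t_j\leq u}\big(\hat t_j+(u-t_j)/\gamma\big),\qquad u\geq t_1 .
\]
It has slope $1/\gamma$ and upward jumps, and $f(t_j)\geq\hat t_j$. Suppose the original system serves a long packet at time $u$. The second system then serves that packet at time $f(u)$, if it is still present. At all other times it serves its oldest packet.

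By time $f(u)$, each long packet has either left the second system, revealing $S_i$, or received at least $1/\gamma$ of its original service up to $u$. In the latter case it has not left the original system either. The second scheduler can thus reconstruct the original departures up to time $u$. Its policy is therefore blind. It is also non-idling.

\textbf{2. Comparing delays:} Let $\hat D_i$ be the new delay of a long packet, and set $\hat D_i=0$ for other packets. For long $i$ we have $\hat D_i\leq f(t_i+D_i)-\hat t_i$. Fix $a\in(\frac1{\gamma\lambda},\frac1\lambda)$. Separating the terms $j\leq i$ and $j>i$ in $f$ gives $\hat D_i\leq\gamma D_i+M_i+M_i'$, where
\begin{align*}
M_i={}&\max_{j\leq i}\big((t_i-t_j)/\gamma-(i-j)a\big),\\
M_i'={}&\max_{j\leq i}\big((i-j)a-(\hat t_i-\hat t_j)\big)\\
&+\sup_{j\geq i}\big(\hat t_j-\hat t_i-\gamma(t_j-t_i)\big).
\end{align*}
These are independent of the service times. By (F1), $\E[M_i]$ and $\E[(M_i')^2]$ are bounded by constants that depend on neither $i$ nor the design.

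We also have $\hat D_i\leq B_i$, the time from $\hat t_i$ until the second system empties. Hence $\hat D_i\leq\gamma D_i+H_i$ for every $i$, where
\[
H_i=\big(M_i'+\min(M_i,B_i)\big)\ind{S_i>L}.
\]
The variable $M_i$ depends only on the original gaps, so it is independent of $(B_i,S_i)$. By (F1) and (F2),
\[
\E[B_i;S_i>L]\leq\frac1{1-\rho}\Big(\frac1\mu+\frac{p\lambda\E[S^2]}{2(1-\rho)}\Big).
\]
Since $\min(M_i,B_i)^2\leq M_iB_i$, there is a constant $C$ of the stated kind with
\[
\E[H_i]\leq Cp,\qquad \E[H_i^2]\leq C(1+p\E[S^2]).
\]
Now $\E[S^2]\leq\|D_{[N]}\|_2^2$, so Minkowski's inequality gives
\begin{align*}
\E[\hat D_{[N]}]&\leq\gamma\E[D_{[N]}]+Cp,\\
\|\hat D_{[N]}\|_2&\leq(\gamma+\sqrt{Cp})\|D_{[N]}\|_2+\sqrt C .
\end{align*}

\textbf{3. The Poisson bounds:} The number of long packets among the first $N$ is a function of the seed, and is asymptotic to $pN$ almost surely. The mean service time in the second system is $\hat\rho/(\lambda p)$. Lemma~\ref{lem:mean}, Theorem~\ref{thm:poisson} and Fatou's lemma therefore give
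\begin{align*}
\liminf_N\E[\hat D_{[N]}]&\geq p\cdot\frac1{\lambda p}\ln\frac1{1-\hat\rho},\\
\liminf_N\E[\hat D_{[N]}^2]&\geq p\,K(\hat\rho)\Big(\frac{\hat\rho}{\lambda p}\Big)^2 .
\end{align*}
Combined with Step~2, these are~\eqref{eq:tr1} and~\eqref{eq:tr2}.
\end{IEEEproof}

\subsection{Performance of the Multilevel Design}
\label{app:design}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:design}]
Call a packet \emph{short} if its service time is $s_0$. Let $p=\sum_{k\geq1}p_k$, so that $p\sim1/(n\mu\ell)$.

Level $0$ is an FCFS queue with constant service time $s_0$. Packet $i$ spends there a time
\[
D_i^0=s_0+\max_{1\leq j\leq i}\big((i-j)s_0-(t_i-t_j)\big).
\]
For $s_0\leq1/(2\lambda)$, this is at most $2\lambda s_0$ times the same expression with $s_0$ replaced by $1/(2\lambda)$. By (F1), $\|D_i^0\|_4=O(s_0)$ uniformly in $i$.

\textbf{1. Age:} Let $A_0(t)$ be the time since the last short packet was generated, counting $t_0$ as short. The short packets form a renewal process whose gap $Y$ is a geometric sum of copies of $X$. The long-run average of $\E[A_0(t)]$ is thus
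\[
\frac{\E[Y^2]}{2\E[Y]}=A_{\min}+\frac p{\lambda(1-p)} .
\]
Let $Y_i$ be the time from the last short packet before $i$ to $t_i$. Then $\|Y_i\|_2=O(1)$. Short packets leave in order, so
\[
A(t)\leq A_0(t)+\sum_iY_i\,\ind{t_i\leq t<t_i+D_i^0}.
\]
By H\"older's inequality, the integral of the last sum over $[0,u]$ has mean at most
\[
\sum_i\|Y_i\|_2\|D_i^0\|_4\,\PP[t_i\leq u]^{1/4}.
\]
This is $O(s_0u)$ for large $u$, since $\PP[t_i\leq u]\leq\min(1,e^u\E[e^{-X}]^i)$. As $s_0=\ell^{-2}$, we obtain~\eqref{eq:up0}.

\textbf{2. Mean delay:} Short packets contribute $O(s_0)$. For $k\geq1$, levels $0,\ldots,k$ together form a non-idling queue with service times $S^{(k)}=\min(S,s_k)$. Its load $\rho_k\leq\rho$ tends to $k\rho/n$. A packet of size $s_k$ has left by the time this queue next empties.

Suppose this queue holds work $x$ just after an arrival. Form the random walk with one step $X-S^{(k)}$ for each later arrival. The queue has emptied before the first arrival at which the walk exceeds $x$. Lorden's inequality~\cite{lorden} bounds the mean overshoot of a walk with steps $\xi$ of positive mean by $\E[(\xi^+)^2]/\E[\xi]$. Here this is at most $C_0=\lambda\E[X^2]/(1-\rho)$. By Wald's identity, the mean time to empty is at most $(x+C_0)/(1-\rho_k)$.

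By (F1), the mean work found on arrival is at most
\[
\frac{\lambda\big(\E[(S^{(k)})^2]+\E[X^2]\big)}{2(1-\rho)} .
\]
As $\ell\to\infty$, we have $p_k\to0$, $p_ks_k\to1/(n\mu)$ and $p_k\E[(S^{(k)})^2]\to1/(n\mu)^2$. Packets of size $s_k$ therefore contribute to $D$ at most
\[
\frac1{n\mu(1-k\rho/n)}+\frac{\lambda}{2(1-\rho)^2n^2\mu^2}+o(1).
\]
Summing over $k$ gives~\eqref{eq:up1}.

\textbf{3. Variance:} Let $n=1$, and let packet $i$ have size $\ell$ and find work $W_i$. Each later packet receives at most $s_0$ units of service before $i$ leaves. The number of arrivals during its stay is at most $2\lambda D_i+M_i$, where now
\[
M_i=\sup_{j\geq0}\big(j-2\lambda(t_{i+j}-t_i)\big).
\]
This has finite second moment by (F1), and
\begin{equation}\label{eq:long}
(1-2\lambda s_0)D_i\leq W_i+\ell+s_0M_i .
\end{equation}

The work $W_i$ is independent of $S_i$. It is stochastically at most the supremum $\bar W$ of the walk with the bounded steps $\xi=S-\min(X,\sqrt\ell)$. As $\ell\to\infty$,
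\[
-\E[\xi]\to\frac1{\mu r},\qquad \E[\xi^2]\sim\frac\ell\mu,\qquad \E[\xi^3]\sim\frac{\ell^2}\mu .
\]
By (F1), $\E[\bar W]\leq(1+o(1))r\ell/2$. Next, $\bar W$ and $(\bar W+\xi)^+$ have equal, finite third moments, and $(\bar W+\xi)^-\leq\sqrt\ell$. Expanding the cube gives
\[
-3\E[\xi]\,\E[\bar W^2]\leq3\E[\bar W]\E[\xi^2]+\E[\xi^3]+\ell^{3/2}.
\]
Hence $\E[\bar W^2]\leq(1+o(1))(r^2/2+r/3)\ell^2$, and so $\E[(\bar W+\ell)^2]\leq(1+o(1))K(\rho)\ell^2$.

By~\eqref{eq:long} and $p\sim1/(\mu\ell)$, we conclude that $\E[D_i^2]\leq(1+o(1))K(\rho)\ell/\mu$ uniformly in $i$. This implies~\eqref{eq:up2}.
\end{IEEEproof}

\end{document}
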